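\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short derivation of the probability of three equilibria in random social dilemma games with mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duong and Han computed the probability that the replicator-mutator equation of a Stag Hunt or a Prisoner's Dilemma has three equilibria, when the two free payoffs are independent and uniformly distributed and the mutation probability lies in $(0,1/2)$. We give a short, self-contained proof of their theorem. One substitution brings the equilibrium equation to the form $y+c/y=w$. It follows that, given the temptation payoff, the probability of three equilibria is the minimum of two elementary functions. Integrating this minimum over $(0,1)$ gives the result for the Stag Hunt, and integrating it over $(1,2)$ gives the result for the Prisoner's Dilemma.
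\end{abstract}

\section{Introduction}

\subsection{The replicator-mutator equation}
Selection and mutation in a large population are commonly modelled by the system
\begin{equation}\label{eq:RME}
\dot x_i=\sum_{j=1}^n x_jf_j\,q_{ji}-x_i\sum_{j=1}^n x_jf_j,\qquad i=1,\dots,n.
\end{equation}
Here $x_i$ and $f_i$ are the frequency and the average payoff of strategy $i$, and $q_{ji}$ is the probability of a mutation from $j$ to $i$. Equations of this kind appear in models of genetics \cite{Hadeler}, language \cite{NKN} and cooperation \cite{IFN}.

\subsection{The replicator-mutator equation for two-player social dilemmas}
Take two strategies, cooperation and defection, with frequencies $x$ and $1-x$, each mutating into the other with probability $q$. Mutual cooperation pays $1$ and mutual defection pays $0$. When a cooperator meets a defector, they receive $S$ and $T$ respectively. Then $f_1=x+(1-x)S$ and $f_2=Tx$, and \eqref{eq:RME} reads $\dot x=(1-q-x)xf_1+(q-x)(1-x)f_2$, that is,
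\begin{equation}\label{eq:h}
\dot x=x\,h(x),\qquad h(x)=(1-q-x)\big(x+(1-x)S\big)-(x-q)(1-x)T.
\end{equation}
An \emph{equilibrium} is a zero of $xh(x)$ in $[0,1]$.

\paragraph{Random social dilemmas.} We take $T$ and $S$ independent, with
\begin{itemize}
\item $T\sim U(0,1)$ and $S\sim U(-1,0)$ in the Stag Hunt (SH),
\item $T\sim U(1,2)$ and $S\sim U(-1,0)$ in the Prisoner's Dilemma (PD).
\end{itemize}
Let $p_k^{SH}$ and $p_k^{PD}$ be the probabilities of exactly $k$ equilibria. Duong and Han found $p_2$ for both games in \cite{DH20}, where they also settled the Snow-Drift and Harmony games. They completed the distribution in \cite{DH21} with the following theorem. For a survey of related questions, see \cite{DH24}.

\begin{theorem}[{\cite[Theorem 1.2]{DH21}}]\label{thm:DH}
Let $T$ and $S$ be distributed as above, and put $q_*=\frac{3-\sqrt5}{2}$. For $0<q\le 4/9$,
\begin{multline}\label{eq:oldSH}
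p_3^{SH}=1-\frac{q}{2(1-q)}-\frac1{1-2q}\bigg[\frac{(3\sqrt q+2)^2\sqrt q\,(5q^{3/2}+3q^2-9q-3\sqrt q+4)}{12(\sqrt q+1)^3}\\
+\frac{-27q^3-18q^2-32q\sqrt{1-2q}+48q+16\sqrt{1-2q}-16}{12q}\bigg].
\end{multline}
For $0\le q\le q_*$, with the value at $q=0$ understood as a limit,
\begin{equation}\label{eq:oldPD1}
p_3^{PD}=\frac1{1-2q}\bigg[-\frac{2\big(q^3+3q^2+(4\sqrt{1-2q}-6)q-2\sqrt{1-2q}+2\big)}{3q}-\frac{q^3}{2(1-q)}\bigg].
\end{equation}
For $q_*<q\le4/9$,
\begin{multline}\label{eq:oldPD2}
p_3^{PD}=\frac{1}{6(\sqrt q-1)^3(q^{3/2}+q)}\Big[-16\big(\sqrt{1-2q}-1\big)q^{3/2}+2q^{5/2}+15q^3\\
+\big(8\sqrt{1-2q}-25\big)q^2+q-8\sqrt{1-2q}+2\sqrt q\,\big(8\sqrt{1-2q}-5\big)+5\Big].
\end{multline}
For $4/9<q<1/2$,
\[
p_3^{SH}=1-\frac q{2(1-q)}-\frac{8\sqrt q\,(1-2q)^2}{3(1-q)^3},\qquad
p_3^{PD}=\frac{(1-2q)^2}{2q(1-q)}.
\]
\end{theorem}

The proof in \cite{DH21}, which is the only one we know of, starts from a discriminant condition and two sign conditions and changes variables in the payoff plane. It then intersects a region bounded by a parabola with a quadrilateral (SH) and with a triangle (PD). Five planar configurations arise, and the vertices, edges and area of each are determined.

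The closest later work is by Chen, Deng, Duong and Han \cite{CDDH}. They obtain formulas when one payoff is Gaussian and the other is fixed, and they study two random payoffs numerically. In \cite[Section 4.2]{CDDH} they determine, for fixed $T$, the values of $S$ that give three equilibria, by ordering the roots of the discriminant against the two sign conditions. The idea of fixing $T$ and the criterion in Lemma~\ref{lem:crit} below therefore appear in their paper. We prove the criterion in a different way, and we use no result of \cite{CDDH,DH20,DH21}.

\subsection{Main results}
Our contribution is a simpler proof of Theorem~\ref{thm:DH}, which also produces shorter formulas. Throughout, $0<q<1/2$ unless stated otherwise, $z_+=\max\{z,0\}$, and
\[
a=1-q,\qquad s=\sqrt q,\qquad r=\sqrt{1-2q},\qquad\text{so that}\qquad r^2=a-q=a^2-q^2 .
\]

\begin{theorem}\label{thm:main}
Let $0<q<1/2$, and let $T$ and $S$ be independent and uniform as above. Then
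\begin{align}
p_3^{SH}&=\begin{cases}
\displaystyle 1-\frac q{2a}-\frac{8r+15q-9}{6q}-\frac{r^4(1+3s)}{6q(1+s)^3},& 0<q\le 4/9,\\[3mm]
\displaystyle 1-\frac q{2a}-\frac{8sr^4}{3a^3},& 4/9<q<1/2,
\end{cases}\label{eq:SH}\\[2mm]
p_3^{PD}&=\begin{cases}
\displaystyle \frac{(a-r)^3(a+3r)}{6aqr^2},& 0<q\le q_*,\\[3mm]
\displaystyle \frac{r^4}{2aq}+\frac{8r+15q-9}{6q}+\frac{r^4(1-3s)}{6q(1-s)^3},& q_*<q\le4/9,\\[3mm]
\displaystyle \frac{r^4}{2aq},& 4/9<q<1/2.
\end{cases}\label{eq:PD}
\end{align}
These expressions are equal to those of Theorem~\ref{thm:DH}.
\end{theorem}

In Sections~\ref{sec:eq} and~\ref{sec:cond} we compute the probability of three equilibria given $T$, for both games at once. We integrate it in Sections~\ref{sec:SH} and~\ref{sec:PD}. Section~\ref{sec:agree} converts the answers to the form of Theorem~\ref{thm:DH} and treats the endpoint $q=0$. Section~\ref{sec:sum} contains closing comments.

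\section{Probability of three equilibria in SH and PD games}

\subsection{Equilibria via a change of variable}\label{sec:eq}
The substitution below is an affine modification of the substitution $t=x/(1-x)$ used in \cite{DH20,DH21}, namely $y=a-qt$. Put
\[
W=a(1+T)+qS,\qquad M=a+\frac{r^2T}{a},\qquad T_0=\frac{a^2}{r^2}>1 .
\]

\begin{lemma}\label{lem:crit}
Let $T>0$ and $S\ge-1$. There are three equilibria if and only if $T<T_0$ and $2r\sqrt T<W<M$.
\end{lemma}

\begin{proof}
For $a\le x\le1$ we have $x+(1-x)S\ge2x-1>0$ and $x>q$, so $h(x)<0$ by \eqref{eq:h}. Hence the equilibria other than $0$ lie in $(0,a)$. The map $x\mapsto y=(a-x)/(1-x)$ is a bijection of $(0,a)$ onto itself, and
\[
\frac{qx}{1-x}=a-y,\qquad \frac{q(x-q)}{a-x}=\frac{r^2}{y}-a .
\]
Therefore
\[
\frac{q\,h(x)}{(a-x)(1-x)}=\frac{qx}{1-x}+qS-\frac{q(x-q)}{a-x}\,T=W-\Big(y+\frac{r^2T}{y}\Big),
\]
and the non-zero equilibria correspond to the solutions of
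\begin{equation}\label{eq:key}
y+\frac{r^2T}{y}=W,\qquad 0<y<a .
\end{equation}
If $T\ge T_0$, the left-hand side is strictly decreasing, so there is at most one solution. If $T<T_0$, it decreases strictly from $+\infty$ to the value $2r\sqrt T$ at $y=r\sqrt T$, and then increases strictly to $M$. The values it takes twice are those in $(2r\sqrt T,M)$.
\end{proof}

\subsection{The conditional probability given $T$}\label{sec:cond}
For fixed $T>0$ and $S\sim U(-1,0)$, let $\pi(T)$ be the probability of three equilibria. By independence,
\[
p_3^{SH}=\int_0^1\pi(T)\,dT,\qquad p_3^{PD}=\int_1^2\pi(T)\,dT .
\]
Define
\[
K(T)=\frac{(a-r\sqrt T)^2}{aq},\qquad L(T)=1-\frac{qT}{a}.
\]

\begin{proposition}\label{prop:pi}
We have $\pi=0$ on $[T_0,\infty)$, and on $(0,T_0)$
\begin{equation}\label{eq:pi}
\pi=\min\{K,L_+\}=L_+-(L-K)_+ .
\end{equation}
\end{proposition}

\begin{proof}
The first claim is contained in Lemma~\ref{lem:crit}. Let $T<T_0$. The variable $W$ is uniform on the interval $(r^2+aT,\,a+aT)$, which has length $q$. Its right endpoint exceeds $M$, since $r<a$. So its intersection with $(2r\sqrt T,M)$ has length
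\[
\big(\min\{M-2r\sqrt T,\ M-r^2-aT\}\big)_+=\big(\min\{qK,\,qL\}\big)_+ .
\]
Divide by $q$ and use $K\ge0$.
\end{proof}

To integrate \eqref{eq:pi} we need the sign and a primitive of $L-K$. Expanding gives
\[
q(L-K)=2r\sqrt T-aT-r^2=s^2T-(\sqrt T-r)^2 .
\]
Hence
\begin{equation}\label{eq:sign}
L(T)>K(T)\iff T_-<T<T_+,\qquad\text{where}\quad T_\pm=\frac{r^2}{(1\mp s)^2}.
\end{equation}
Clearly $T_-<1$. The two thresholds in the theorem come from the position of $T_+$:
\begin{align}
T_+\ge1&\iff 1-2s^2\ge(1-s)^2\iff s\le 2/3\iff q\le4/9,\label{eq:t1}\\
T_+\ge T_0&\iff a-s^2\ge a(1-s)\iff s\le a\iff q\le q_* .\label{eq:t2}
\end{align}
A primitive of $L-K$ is $F(T)=T\,(8r\sqrt T-3aT-6r^2)/(6q)$. Since $a=(1-s)(1+s)$,
\begin{equation}\label{eq:F}
F(1)=\frac{8r+15q-9}{6q},\qquad F(T_\pm)=-\frac{r^4(1\mp3s)}{6q(1\mp s)^3}.
\end{equation}

\subsection{The Stag Hunt (SH)}\label{sec:SH}
\begin{proof}[Proof of \eqref{eq:SH}]
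On $(0,1)$ we have $T<T_0$ and $L>0$. By \eqref{eq:pi} and \eqref{eq:sign},
\[
p_3^{SH}=\int_0^1L\,dT-\int_0^1(L-K)_+\,dT=1-\frac q{2a}-\Big[F(\min\{1,T_+\})-F(T_-)\Big].
\]
Now use \eqref{eq:t1} and \eqref{eq:F}. For $q\le4/9$ the bracket is $F(1)-F(T_-)$, which gives the first line of \eqref{eq:SH}. For $q>4/9$ it is
\[
F(T_+)-F(T_-)=\frac{r^4}{6q}\cdot\frac{(1+3s)(1-s)^3-(1-3s)(1+s)^3}{a^3}
=\frac{r^4}{6q}\cdot\frac{16s^3}{a^3}=\frac{8sr^4}{3a^3}.\qedhere
\]
\end{proof}

\subsection{The Prisoner's Dilemma (PD)}\label{sec:PD}
\begin{proof}[Proof of \eqref{eq:PD}]
If $\pi(T)>0$, then $r^2T<a^2$ and $qT<a$. Adding these gives $T<a+1<2$. Hence $p_3^{PD}=\int_1^\infty\pi\,dT$.

Let $q\le q_*$. Then $(1,T_0)\subset(T_-,T_+)$ by \eqref{eq:t2}, so $\pi=K$ on $(1,T_0)$. With $u=a-r\sqrt T$,
\[
p_3^{PD}=\int_1^{T_0}K\,dT=\frac{2}{aqr^2}\int_0^{a-r}u^2(a-u)\,du=\frac{(a-r)^3(a+3r)}{6aqr^2}.
\]

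Let $q>q_*$. Then $T_0>T_+$, so $L(T_0)\le K(T_0)=0$ by \eqref{eq:sign}. As $L$ is decreasing, $L_+$ vanishes on $[T_0,\infty)$, and \eqref{eq:pi} holds for all $T>0$. Thus
\[
p_3^{PD}=\int_1^{a/q}L\,dT-\int_1^\infty(L-K)_+\,dT=\frac{r^4}{2aq}-\Big[F(\max\{1,T_+\})-F(1)\Big].
\]
By \eqref{eq:t1} and \eqref{eq:F}, this gives the last two lines of \eqref{eq:PD}.
\end{proof}

\subsection{Agreement with the original formulas}\label{sec:agree}
The probabilities are now computed, and it remains to compare two ways of writing them. For $q>4/9$ the formulas of Theorems~\ref{thm:DH} and~\ref{thm:main} are the same as they stand. In the other three cases we clear denominators.

\paragraph{Formula \eqref{eq:oldSH}.} Subtract \eqref{eq:oldSH} and the first line of \eqref{eq:SH} from $1-q/(2a)$, and multiply by $12qr^2$. The term $16r^3$ occurs in both results. After it is cancelled, their equality reads
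\[
s^3(3s+2)^2(3s^4+5s^3-9s^2-3s+4)=(1+s)^3(27q^3-42q^2+18q-2)+2(1-2q)^3(1+3s).
\]
With $q=s^2$, both sides equal $27s^9+81s^8-9s^7-115s^6-36s^5+36s^4+16s^3$.

\paragraph{Formula \eqref{eq:oldPD1}.} After multiplication by $6aqr^2$, formula \eqref{eq:oldPD1} and the first line of \eqref{eq:PD} become
\[
8ar^3-4a(q^3+3q^2-6q+2)-3q^4\qquad\text{and}\qquad 8ar^3+a^4-6a^2r^2-3r^4 .
\]
Both equal $8ar^3+q^4+8q^3-36q^2+32q-8$.

Since $a-r=q^2/(a+r)$, the first line of \eqref{eq:PD} tends to $0$ as $q\to0$. This is the correct value at $q=0$, where $h(x)=(1-x)\big((1-T)x+(1-x)S\big)$ is negative on $(0,1)$ for $T>1$ and $S<0$.

\paragraph{Formula \eqref{eq:oldPD2}.} Its denominator is $6qD$, where $D=(s-1)^3(s+1)=s^4-2s^3+2s-1$. Multiplying the second line of \eqref{eq:PD} by $6qD$ gives
\[
(8r+15s^2-9)D+4(2s-1)(1-2s^2)^2=8rD+15s^6+2s^5-25s^4+16s^3+s^2-10s+5,
\]
which is the square bracket in \eqref{eq:oldPD2}.

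\medskip
Theorems~\ref{thm:main} and~\ref{thm:DH} are now proved. \qed

\begin{remark}
The same argument recovers the values of $p_2$ from \cite{DH20}, and hence $p_1=1-p_2-p_3$. Apart from at most two values of $W$, equation \eqref{eq:key} has exactly one solution if and only if $W>M$. Given $T$, this has probability $1-L(T)_+$. Integration gives $p_2^{SH}=q/(2a)$, while $p_2^{PD}=3q/(2a)$ for $0<q\le1/3$ and $p_2^{PD}=1-r^4/(2aq)=3-1/(2aq)$ for $1/3\le q<1/2$.
\end{remark}

\section{Summary and outlook}\label{sec:sum}
We have derived the theorem of Duong and Han from the shape of the function $y+c/y$ and from integrals in one variable. Equation \eqref{eq:key} replaces the discriminant and sign analysis of \cite{CDDH,DH21}. Formula \eqref{eq:pi} serves both games and replaces the joint density and the five planar configurations of \cite{DH21}. The values $q=4/9$ and $q=\frac{3-\sqrt5}{2}$ are those at which the single point $T_+$ passes $1$ and $T_0$.

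Proposition~\ref{prop:pi} does not involve the distribution of $T$. For $0<q<1/2$ and $S\sim U(-1,0)$, the probability of three equilibria is therefore $\mathbb E\,\pi(T)$ for every positive random variable $T$ independent of $S$. For multi-player dilemmas, proposed in \cite{DH21,DH24}, the equilibrium equation has higher degree, and we do not know whether a comparable reduction exists.

\end{document}
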